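\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize,noabbrev,nameinlink]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\OVB}{OVB}
\newtheorem{theorem}{Theorem}

\title{\textbf{A Short Proof of Asymptotic Normality for\\ Wage Gaps Estimated with Foundation Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A foundation model can summarize a worker's career in a short vector, and this vector can stand in for the career when a wage gap is decomposed. Vafa, Athey, and Blei gave conditions under which the resulting estimator is $\sqrt n$-consistent and asymptotically normal. In this paper, we give a short, self-contained proof of their theorem under the same conditions. We write each term of the estimator as a product of two residuals. One second-moment bound then disposes of both fitted models, and the classical central limit theorem gives normality. To obtain the variance stated in the theorem, one must also know that the limiting representation has no omitted variable bias, a point the original proof does not address. We deduce this from an identity that recovers the wage gap from its influence function.
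\end{abstract}

Learned representations are increasingly used as controls in social science. A career history or a document is too complex to adjust for directly, so the researcher compresses it with a foundation model and adjusts for the compressed version. The compression can move the quantity being estimated, and because it is learned from data, it also changes with the sample size.

\citet{vafa2024} studied this problem for the gender wage gap. Their main theorem concerns the augmented inverse probability weighted (AIPW) estimator \citep{robins1994} computed from a fine-tuned representation. It says that the estimator is asymptotically normal around the gap unexplained by the \emph{full} history, even though the wage and propensity models need only be accurate as functions of the representation. Their proof treats a different estimand, the average treatment effect, by a von Mises expansion. For the wage gap itself, it appeals to the double machine learning theory of \citet{chernozhukov2018}.

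In this paper, we prove the theorem directly. Each term of the estimator is a group residual times a wage residual, so the product rule splits its error into two pieces. The mean and the size of the error can both be read from this one formula, and together they give the normal limit. We then identify the limiting variance by correlating the influence function with a single bounded weight. The argument takes about a page and uses only textbook probability. It also yields the version of the theorem for the average treatment effect.

\section{Estimating Wage Gaps from Representations}
\label{sec:framework}

An individual is a draw $Z=(X,A,Y)\sim P$, with history $X\in\mathcal X$, group $A\in\{0,1\}$, and integrable log-wage $Y$. A \textbf{representation} is a map $\lambda:\mathcal X\to\R^D$. In the notation of \citet{vafa2024}, let
\begin{equation*}
\mu_a(\lambda(X))=\E_P[Y\mid \lambda(X),A=a],\qquad e(\lambda(X))=P(A=1\mid\lambda(X)),
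\end{equation*}
and define the gap unexplained by $\lambda$ as
\begin{equation*}
\psi_\lambda=\E_P[\mu_1(\lambda(X))-\mu_0(\lambda(X))\mid A=1]=\E_P[Y-\mu_0(\lambda(X))\mid A=1].
\end{equation*}
Using $X$ in place of $\lambda(X)$ defines $\mu_a(X)$, $e(X)$, and the \textbf{unexplained wage gap} $\psi$. The \textbf{omitted variable bias} of $\lambda$ is $\OVB(\lambda)=\psi_\lambda-\psi$.

We work under strict overlap: $\epsilon\le e(X)\le1-\epsilon$ almost surely for some $\epsilon>0$. By averaging, the same bounds hold for every $e(\lambda(X))$ and for $p=P(A=1)$. The functions above are therefore defined almost surely and integrable.

The estimator uses $n$ i.i.d.\ draws $Z_1,\dots,Z_n$ from $P$, together with functions fitted on training data $\T_n$. All maps are assumed measurable. We write $P_nf=\frac1n\sum_i f(Z_i)$, $Pf=\int f\,dP$, and $\|f\|=(Pf^2)^{1/2}$. The symbols $P$, $\E_P$, and $\Var$ refer to a fresh draw $Z$ with $\T_n$ held fixed, while $\E$ and $\Pr$ average over all the data.

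\subsection*{The estimator averages a product of residuals}

Each representation has a \textbf{group residual} and a \textbf{wage residual},
\begin{equation*}
r_\lambda=A-\frac{(1-A)\,e(\lambda(X))}{1-e(\lambda(X))}=1-\frac{1-A}{1-e(\lambda(X))},
\qquad
u_\lambda=Y-\mu_0(\lambda(X)).
\end{equation*}
The second form of $r_\lambda$ shows that weighting by $1-r_\lambda$ amounts to conditioning on group $0$. That is, for integrable $W$,
\begin{equation}
\label{eqn:weight}
\E_P[(1-r_\lambda)W\mid\lambda(X)]=\E_P[W\mid\lambda(X),A=0].
\end{equation}
The \textbf{influence function} with centering $c\in\R$ is
\begin{equation*}
\varphi_\lambda(Z;c)=\frac{r_\lambda u_\lambda-Ac}{p},
\qquad\text{and we abbreviate}\quad \varphi_\lambda=\varphi_\lambda(Z;\psi_\lambda).
\end{equation*}
The function $\varphi_\lambda$ has mean zero within each group. In group $1$, $r_\lambda=1$ and $u_\lambda$ has mean $\psi_\lambda$. In group $0$, $r_\lambda$ is a bounded function of $\lambda(X)$ and $u_\lambda$ has mean zero given $\lambda(X)$.

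Now take a fitted representation $\lambda_n$, a wage model $\hat\mu_{n,0}:\R^D\to\R$, and a propensity model $\hat e_n:\R^D\to(0,1)$. The fitted residuals and the AIPW estimator are
\begin{equation}
\label{eqn:aipw}
\hat r=1-\frac{1-A}{1-\hat e_n(\lambda_n(X))},\qquad
\hat u=Y-\hat\mu_{n,0}(\lambda_n(X)),\qquad
\hat\psi_n=\frac{P_n(\hat r\hat u)}{P_nA}.
\end{equation}
The event $P_nA=0$ has probability $(1-p)^n\to0$, and $\hat\psi_n$ may be given any value there.

\subsection*{Debiased representations give normal estimates}

The following is Theorem 1 of \citet{vafa2024}, with the conditions from their appendix written out.\footnote{The display for $\psi_\lambda$ in the original statement leaves out the conditioning on $A=1$. We follow that paper's definition of the gap unexplained by a representation, which includes it.}

\begin{theorem}
\label{thm:main}
Suppose that the following conditions hold.
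\begin{enumerate}
\item \textbf{Small omitted variable bias:} $\OVB(\lambda_n)=o_P(n^{-1/2})$.

\item \textbf{Small product of model errors:}
\begin{equation*}
\|\hat e_n(\lambda_n(X))-e(\lambda_n(X))\|\cdot\|\hat\mu_{n,0}(\lambda_n(X))-\mu_0(\lambda_n(X))\|=o_P(n^{-1/2}).
\end{equation*}

\item \textbf{A limiting representation:} For some fixed $\lambda^*$ with $\Var(\varphi_{\lambda^*})<\infty$,
\begin{equation*}
P_n(\varphi_{\lambda_n}-\varphi_{\lambda^*})=o_P(n^{-1/2}).
\end{equation*}

\item \textbf{Regularity:} The data $\T_n$ that determine $(\lambda_n,\hat\mu_{n,0},\hat e_n)$ are independent of $(Z_1,\dots,Z_n)$. Each of the two norms in Assumption 2 is $o_P(1)$. There are constants $\epsilon\in(0,\frac12)$ and $C<\infty$ such that, almost surely, $e(X)$ and $\hat e_n(\lambda_n(X))$ lie in $[\epsilon,1-\epsilon]$ and $|\hat u|\le C$.
\end{enumerate}
Then, in distribution,
\begin{equation*}
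\sqrt n(\hat\psi_n-\psi)\to\N\big(0,\Var(\varphi_{\lambda^*}(Z;\psi))\big).
\end{equation*}
\end{theorem}

The first three assumptions correspond to the three sources of error in an exact formula. Let $R_n=\hat r\hat u-r_{\lambda_n}u_{\lambda_n}$ be the error in the product of residuals. Substituting $\hat r\hat u=A\psi_{\lambda_n}+p\varphi_{\lambda_n}+R_n$ into \Cref{eqn:aipw} gives
\begin{equation}
\label{eqn:exact}
\hat\psi_n-\psi=\OVB(\lambda_n)+\frac{P_nR_n+p\,P_n\varphi_{\lambda_n}}{P_nA}.
\end{equation}
Assumption 1 removes the bias, and Assumption 3 replaces $\varphi_{\lambda_n}$ by a fixed function. Normality thus requires only one estimate, $P_nR_n=o_P(n^{-1/2})$, and this is where Assumption 2 enters. The full proof is in \Cref{app:proof}.

\subsection*{The influence function determines the gap}

\Cref{eqn:exact} leads to the variance of $\varphi_{\lambda^*}$, which is centered at $\psi_{\lambda^*}$. The variance in \Cref{thm:main} uses the centering $\psi$. Because the centering multiplies $A$, the choice matters. Indeed, $\varphi_{\lambda^*}$ has mean zero in each group, so it is uncorrelated with $A$ and
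\begin{equation*}
\Var(\varphi_{\lambda^*}(Z;\psi))=\Var(\varphi_{\lambda^*})+\frac{1-p}{p}\,\OVB(\lambda^*)^2.
\end{equation*}
The theorem therefore contains the claim that $\OVB(\lambda^*)=0$. This is not one of the hypotheses: Assumption 1 concerns only $\lambda_n$, and Assumption 3 compares two functions that have each been centered at their own gap.

We prove the claim with the weight $h=A(1-e(X))/e(X)$, which gives group $1$ the distribution of histories of group $0$. We show that $P(h\varphi_\lambda)$ is an affine function of $\psi_\lambda$, with a nonzero slope and an intercept that do not depend on $\lambda$ (\Cref{eqn:gap}). Consequently, when the influence functions converge, so do the gaps.

\subsection*{Relationship to earlier proofs}

The proof of \citet{vafa2024} follows the template of \citet{kennedy2022}. It introduces a distribution compatible with the fitted models, expands the average treatment effect around it, and bounds an empirical process term and a second-order remainder in separate calculations. Its bound on the empirical process term uses a product-rule split like ours. We take the mean of that same split, which makes the auxiliary distribution, the expansion, and the separate remainder unnecessary. \Cref{eqn:exact} replaces the appeal to \citet{chernozhukov2018} for the wage gap.

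The simplest general treatment we know is that of \citet{chernozhukov2023}, who prove a finite-sample normal approximation for linear functionals of a regression. They use a Riesz representer, an expansion into three error terms that are bounded one at a time, and the Berry--Esseen theorem. In the same framework, \citet[Theorem 11]{waagepetersen2026} and \citet[Theorem 1]{aradillas2026} prove normality around a representation-dependent target, for representations learned on a separate sample and for drifting representations, respectively. To reach \Cref{thm:main} from one of these results, one must cast the numerator of the gap as a linear functional, find its representer, check continuity and moment conditions, and account for the random denominator. Steps 1 and 2 of our proof replace both the general theorem and this reduction. The saving comes from the product form; those theorems cover many estimands that ours does not.

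After such a reduction, it would still remain to show that $\OVB(\lambda^*)=0$. Related results for the full-information target assume that the limit retains the outcome regression \citep{vanderlaan2023}, or both the regression and the representer \citep[Theorem 2]{aradillas2026}, and either condition makes the limiting bias zero. \Cref{thm:main} assumes neither. For example, let $X$ be uniform on $\{-1,1\}^2$, with $e(X)=\frac12+\frac14X_1$ and $Y=X_2$. A constant representation discards both functions, yet with $\hat e_n=\frac12$ and $\hat\mu_{n,0}=0$ it meets all four assumptions.

The ingredients of Steps 1 and 2 are known. Analyzing an estimator through products of residuals goes back at least to \citet{robinson1988}; see also \citet{shah2020}. The factorization for the effect on the treated appears in the proof of double robustness in \citet[Chapter 13]{ding2023}. That the mean error is a product of two model errors is the mixed bias property \citep{rotnitzky2021}, and bounding moments given the training data is the usual argument for sample splitting \citep{chernozhukov2018}. Our contribution in these steps is to condense them into one calculation. We are not aware of an earlier statement of \Cref{eqn:gap} or of its use in Step 3.

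\section{Discussion}

We proved the theorem of \citet{vafa2024} from two short identities, one for the error in a product of residuals and one linking the gap to its influence function. The proof places no condition on a wage model for group $1$, and it allows the limiting variance to be zero. It also shows that any limit of representations satisfying the theorem is exactly unbiased for the wage gap, however much of the history it discards.

The proof of \Cref{thm:main} ends with \Cref{app:proof}. The other two appendices cover the variant stated in the appendix of the original paper. \Cref{app:ate} treats the average treatment effect, and \Cref{app:ovb} shows that Assumption 1 is unchanged when the bias is written as a covariance.

\clearpage
\appendix

\section{Proof of Theorem 1}
\label{app:proof}

\textbf{Step 1: The model errors are negligible.}
Write $V=\lambda_n(X)$, $r=r_{\lambda_n}$, and $u=u_{\lambda_n}$, and measure the two model errors by
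\begin{equation*}
d=\mu_0(V)-\hat\mu_{n,0}(V),\qquad s=\frac{e(V)-\hat e_n(V)}{1-\hat e_n(V)}.
\end{equation*}
Since $1-\hat e_n(V)\ge\epsilon$, Assumptions 2 and 4 show that $\|d\|$, $\|s\|$, and $\sqrt n\,\|d\|\|s\|$ are all $o_P(1)$. We have $\hat u-u=d$ and $\hat r-r=(1-r)s$, so
\begin{equation*}
R_n=r(\hat u-u)+(\hat r-r)\hat u=d\,r+s\,(1-r)\hat u.
\end{equation*}
\Cref{eqn:weight} with $W=1$ and $W=\hat u$ gives $\E_P[r\mid V]=0$ and $\E_P[(1-r)\hat u\mid V]=d$. Hence $PR_n=P(sd)$. Also, $|r|$ and $|1-r|$ are at most $1/\epsilon$, so $\|R_n\|\le(\|d\|+C\|s\|)/\epsilon$. Given $\T_n$, the variables $R_n(Z_i)$ are i.i.d., and by Cauchy--Schwarz
\begin{equation*}
b_n:=\E[n(P_nR_n)^2\mid\T_n]=\Var(R_n)+n(PR_n)^2\le\frac{(\|d\|+C\|s\|)^2}{\epsilon^2}+n\|d\|^2\|s\|^2=o_P(1).
\end{equation*}
For any $\delta>0$, the conditional Markov inequality and bounded convergence give $\Pr(\sqrt n\,|P_nR_n|>\delta)\le\E[\min(1,b_n/\delta^2)]\to0$. That is, $P_nR_n=o_P(n^{-1/2})$.

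\textbf{Step 2: The limit is normal.}
Insert Step 1 and Assumptions 1 and 3 into \Cref{eqn:exact}. Since $P_nA\to p$ in probability and $P\varphi_{\lambda^*}=0$, the central limit theorem and Slutsky's lemma give
\begin{equation*}
\sqrt n(\hat\psi_n-\psi)=\frac{p}{P_nA}\,\sqrt n\,P_n\varphi_{\lambda^*}+o_P(1)\to\N\big(0,\Var(\varphi_{\lambda^*}(Z;\psi_{\lambda^*}))\big).
\end{equation*}

\textbf{Step 3: The centering $\psi_{\lambda^*}$ equals $\psi$.}
Let $h=A(1-e(X))/e(X)$, which lies in $[0,1/\epsilon]$. Because $\E_P[h\mid X]=\E_P[1-A\mid X]$, we have $Ph=1-p$ and
\begin{equation*}
P\{h\,\mu_0(\lambda(X))\}=P\{(1-A)\mu_0(\lambda(X))\}=P\{(1-A)Y\}
\end{equation*}
for every $\lambda$. Wherever $h\ne0$ we have $r_\lambda=A=1$, so
\begin{equation}
\label{eqn:gap}
p\,P(h\varphi_\lambda)=P(hY)-P\{(1-A)Y\}-(1-p)\psi_\lambda.
\end{equation}
Put $S_n=\sqrt n\,P_n(\varphi_{\lambda_n}-\varphi_{\lambda^*})$ and $H_n=\sqrt n\,(P_nh-Ph)$. Given $\T_n$, both are normalized sums of centered i.i.d.\ terms, so \Cref{eqn:gap} yields
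\begin{equation}
\label{eqn:cov}
\E[S_nH_n\mid\T_n]=P\{h(\varphi_{\lambda_n}-\varphi_{\lambda^*})\}=\frac{1-p}{p}\,(\psi_{\lambda^*}-\psi_{\lambda_n}).
\end{equation}
Since $d=\E_P[\hat u\mid V,A=0]$, we have $|u|=|\hat u-d|\le2C$. Thus $\psi_{\lambda_n}=\E_P[u\mid A=1]$ and $\varphi_{\lambda_n}$ are uniformly bounded, and $\E S_n^2=\E\|\varphi_{\lambda_n}-\varphi_{\lambda^*}\|^2$ is bounded in $n$. As $S_n=o_P(1)$ by Assumption 3, uniform integrability gives $\E|S_n|^{4/3}\to0$. Expanding the fourth power gives $\E H_n^4\le3\epsilon^{-4}$, so $\E[S_nH_n]\to0$ by H\"older's inequality.

By \Cref{eqn:cov}, $\E\psi_{\lambda_n}\to\psi_{\lambda^*}$. By Assumption 1 and bounded convergence, $\E\psi_{\lambda_n}\to\psi$. Hence $\psi_{\lambda^*}=\psi$, and the limit in Step 2 is the one claimed. \qed

\section{The Average Treatment Effect}
\label{app:ate}

The appendix of \citet{vafa2024} states the theorem for $\theta=\E_P[\mu_1(X)-\mu_0(X)]$. With $\mu_a$ and $e$ evaluated at $\lambda(X)$, define
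\begin{equation*}
f_\lambda=\mu_1-\mu_0+\Big(\frac Ae-\frac{1-A}{1-e}\Big)(Y-\mu_A),
\qquad \theta_\lambda=Pf_\lambda=P(\mu_1-\mu_0).
\end{equation*}
Let $\hat f$ be $f_{\lambda_n}$ with the fitted models $\hat\mu_{n,0}$, $\hat\mu_{n,1}$, and $\hat e_n$ substituted, and let $\hat\theta_n=P_n\hat f$.

\begin{theorem}
Suppose that Assumptions 1--4 hold with $\theta$, $\theta_\lambda$, and $f_\lambda-\theta_\lambda$ in place of $\psi$, $\psi_\lambda$, and $\varphi_\lambda$, and with the conditions on the wage model imposed for both groups. Then $\sqrt n(\hat\theta_n-\theta)\to\N(0,\Var(f_{\lambda^*}))$ in distribution.
\end{theorem}

\begin{proof}
The function $f_\lambda$ is a difference of two products of residuals:
\begin{equation*}
f_\lambda=\Big(1-\frac{1-A}{1-e}\Big)(Y-\mu_0)-\Big(1-\frac Ae\Big)(Y-\mu_1).
\end{equation*}
The first product is $r_\lambda u_\lambda$, and the second is the same expression with the group labels exchanged. Step 1 uses only Assumptions 2 and 4, so it applies to each, and $P_n(\hat f-f_{\lambda_n})=o_P(n^{-1/2})$. Assumptions 1 and 3 then give $\hat\theta_n-\theta=P_n(f_{\lambda^*}-\theta_{\lambda^*})+o_P(n^{-1/2})$, and the central limit theorem applies.
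\end{proof}

\section{Covariance Form of the Bias}
\label{app:ovb}

\citet{vafa2024} also express Assumption 1 through the quantity
\begin{equation*}
B(\lambda)=P\big\{G\,[\alpha_A(X)-\alpha_A(\lambda(X))]\big\},\qquad G=\mu_A(X)-\mu_A(\lambda(X)).
\end{equation*}
Here $\alpha_A=-\frac{(1-A)e}{p(1-e)}$ for the wage gap and $\alpha_A=\frac Ae-\frac{1-A}{1-e}$ for the average treatment effect, with $e$ evaluated at the argument of $\alpha_A$. This is an instance of the bias formula of \citet{chernozhukov2022}. We verify that it gives the same assumption.

By iterated expectations, $G$ has mean zero given $(A,\lambda(X))$. So $B(\lambda)$ is a covariance, and it equals $P\{G\,\alpha_A(X)\}$. Conditioning on $X$ gives, in the two cases,
\begin{align*}
B(\lambda)&=-p^{-1}P\{e(X)[\mu_0(X)-\mu_0(\lambda(X))]\}=\psi-\psi_\lambda,\\
B(\lambda)&=P\{\mu_1(X)-\mu_1(\lambda(X))\}-P\{\mu_0(X)-\mu_0(\lambda(X))\}=\theta-\theta_\lambda.
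\end{align*}
In either case, $B(\lambda_n)=o_P(n^{-1/2})$ is equivalent to Assumption 1.

\end{document}
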